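# A Short Convergence Proof for Branch and Bound with Overlapping Balls

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the convergence theorem of Fowkes, Gould and Farmer for minimising a function with a Lipschitz continuous Hessian over a compact, convex set in $\mathbb{R}^n$. The sum of the $2n$-th powers of the radii of the listed balls falls by at least a fixed amount at every iteration. This gives termination, and an explicit iteration bound, without reference to the search tree. Accuracy requires that repeated splitting does not lose every global minimiser. The original proof derives this from the assertion that sub-balls cover their parent, and our theorem includes every case in which that assertion holds. For the printed splitting rule, however, both the assertion and the unqualified theorem are false when $n\ge3$. For that rule we prove the theorem when $n\le2$, in every dimension when the initial ball is large enough, and more generally under a condition on the domain and initial ball that is necessary and sufficient for the theorem to hold for all admissible objectives and Lipschitz constants.

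## 1 Introduction

We consider the problem of finding

$$f^*=\min_{x\in\mathcal D}f(x), \tag{1.1}$$

where $\mathcal D\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ has a Lipschitz continuous Hessian but need not be convex. Fowkes, Gould, and Farmer (2011), henceforth FGF, attack (1.1) by branch and bound with cubic underestimators on overlapping balls, an approach developed further by Cartis, Fowkes, and Gould (2015). The main result of FGF, their Theorem 3.3, states that the method stops after finitely many iterations with a value within a prescribed $\varepsilon>0$ of $f^*$.

The convergence theory of branch and bound is classical (see Horst, 1986). FGF follow Balakrishnan, Boyd, and Balemi (1991): they estimate how soon a small ball must appear, and then go back to the iteration at which its parent was split. The shortest earlier argument we know is the standard depth count. Small cells have nearly equal upper and lower bounds and so are never split. The search tree therefore has bounded depth and finitely many nodes, each of which is split at most once. For related analyses see Schöbel and Scholz (2010) and, for breadth-first search, Dym and Kovalsky (2019) and Dym (2020).

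We keep the first observation of the depth count and replace the rest by the inequality $3^n(r/2)^{2n}\le\frac34r^{2n}$. There is then no depth to choose and no tree to count. Nor do we need to distinguish nodes from balls, as the depth count must here because the same ball can be produced by different parents.

The ingredients are not new. Weighting objects exponentially, so that one outweighs all its replacements, is an old device in termination proofs (see the discussion in Dershowitz and Manna, 1979). Summing a guaranteed decrease is the usual way to count iterations in local optimization, as in Nesterov and Polyak (2006). The Taylor estimate we use is also in that paper, and its two-sided form (3.1) appears as Lemma 2 of Kumar and Bajaj (2026).

One correction to FGF is unavoidable. Their proof uses the assertion, made in their §2.2, that the sub-balls of a ball cover it. For the printed rule this fails when $n\ge3$, and the theorem fails with it if any ball containing $\mathcal D$ and centred in $\mathcal D$ may be used to start. We are not aware of an earlier record of this. We therefore work with a weaker hypothesis than covering, and show that it cannot be relaxed if the theorem is to hold for all objectives.

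We recall the algorithm and state the hypothesis in §2. The convergence proof occupies §3. In §4, which that proof does not use, we show that the hypothesis is necessary. We conclude in §5.

### 1.1 Notation

We write $g$ and $H$ for the gradient and Hessian of $f$, $\|\cdot\|$ for the $\ell_2$-norm and $\|\cdot\|_\infty$ for the maximum norm. Balls are closed, and $\mathcal B$ has centre $x_{\mathcal B}$ and radius $r(\mathcal B)>0$.

Our standing assumptions are those used by FGF. The function $f$ is $C^2$ on a compact set $\mathcal C$ containing every ball that the algorithm lists, and $\|g\|\le L$ on $\mathcal C$ for some $L>0$. Each such ball comes with a Lipschitz constant $L_H(\mathcal B)$ for $H$ on $\mathcal B$, and these constants have a common upper bound $L_H$. We call such data *admissible*.

## 2 Description of the Algorithm

For a ball $\mathcal B$ that meets $\mathcal D$, let $x_{\mathcal B}^+\in\mathcal B\cap\mathcal D$ be the point of $\mathcal D$ nearest to $x_{\mathcal B}$. With $s=x-x_{\mathcal B}$, define

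$$m_{\mathcal B}(x)=f(x_{\mathcal B})+s^Tg(x_{\mathcal B})+\frac12s^TH(x_{\mathcal B})s-\frac{L_H(\mathcal B)}6\|s\|^3,$$

$$\alpha(\mathcal B)=\min_{x\in\mathcal B}m_{\mathcal B}(x),\qquad \beta(\mathcal B)=f(x_{\mathcal B}^+).$$

The method maintains a list $\mathcal L_k$ of balls and the two numbers

$$L_k=\min_{\mathcal B\in\mathcal L_k}\alpha(\mathcal B),\qquad U_k=\min_{\mathcal B\in\mathcal L_k}\beta(\mathcal B).$$

**Algorithm 2.1 (FGF).** Start from $\mathcal L_0=\{\mathcal B_0\}$, where $\mathcal B_0\supset\mathcal D$ has centre $x_0\in\mathcal D$ and radius $r_0$. For $k=0,1,\dots$, return $U_k$ if $U_k-L_k\le\varepsilon$. Otherwise obtain $\mathcal L_{k+1}$ from $\mathcal L_k$ as follows.

- (a) Delete every ball with $\alpha(\mathcal B)>U_k$.
- (b) Select a ball with $\alpha(\mathcal B)=L_k$. One remains, since $L_k<U_k$.
- (c) Replace it by those of its sub-balls that meet $\mathcal D$.

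We regard an empty list as halting the algorithm. This cannot occur under the hypothesis of our theorem.

### 2.1 Splitting Rule

In the rule of FGF, a ball $\mathcal B$ of radius $r$ has $3^n$ sub-balls of radius $r/2$, with centres

$$x_{\mathcal B}+\frac r{\sqrt n}\,v,\qquad v\in\{-1,0,1\}^n. \tag{2.1}$$

We say that $\mathcal B$ *tracks* a point $x$ if there is an infinite sequence of balls containing $x$ that starts with $\mathcal B$ and in which each later ball is a sub-ball of its predecessor. In that case $x\in\mathcal B$, and some sub-ball of $\mathcal B$ also tracks $x$.

If sub-balls always cover their parent, as FGF assume, then every ball tracks all its points. For the rule (2.1) we have the following substitute.

**Lemma 2.2.** *Under (2.1), a ball $\mathcal B$ of radius $r$ tracks every $x\in\mathcal B$ with $\|x-x_{\mathcal B}\|_\infty\le 3r/(2\sqrt n)$.*

**Proof:** Put $h=r/\sqrt n$. Each coordinate of $x-x_{\mathcal B}$ is within $h/2$ of one of $-h,0,h$. Hence some sub-ball $\mathcal B'$ has $\|x-x_{\mathcal B'}\|_\infty\le h/2=r(\mathcal B')/\sqrt n$. This implies $x\in\mathcal B'$, so the hypothesis holds again for $\mathcal B'$ and we may repeat. □

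Consequently $\mathcal B_0$ tracks every point of $\mathcal D$ whenever

$$r_0\ge\frac{2\sqrt n}{3}\max_{x\in\mathcal D}\|x-x_0\|_\infty. \tag{2.2}$$

This is automatic for $n\le2$, because then $2\sqrt n/3<1$. It is also automatic, in any dimension, when $\mathcal D$ is a cube with axis-parallel edges and centre $x_0$. For other domains it can be arranged by enlarging $r_0$.

## 3 Proof of Convergence

We need one estimate. Put $\kappa=2L+L_Hr_0^2/3$.

**Lemma 3.1.** *Every listed ball $\mathcal B$, of radius $r$, satisfies $m_{\mathcal B}\le f$ on $\mathcal B$ and $\beta(\mathcal B)-\alpha(\mathcal B)\le\kappa r$.*

**Proof:** Let $x=x_{\mathcal B}+s\in\mathcal B$, and let $\phi(t)$ be the error at $x_{\mathcal B}+ts$ in the quadratic Taylor polynomial of $f$ about $x_{\mathcal B}$. Then $\phi(0)=\phi'(0)=0$ and $|\phi''(t)|\le L_H(\mathcal B)\|s\|^3t$ on $[0,1]$. Integrating twice gives $|\phi(1)|\le L_H(\mathcal B)\|s\|^3/6$, whence

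$$0\le f(x)-m_{\mathcal B}(x)\le L_Hr^3/3. \tag{3.1}$$

Taking $x$ to minimise $m_{\mathcal B}$ over $\mathcal B$, and using $r\le r_0$, we obtain

$$\beta(\mathcal B)-\alpha(\mathcal B)=\big[f(x_{\mathcal B}^+)-f(x)\big]+\big[f(x)-m_{\mathcal B}(x)\big]\le2Lr+L_Hr^3/3\le\kappa r.\qquad\square$$

**Theorem 3.2.** *Let the data be admissible and let $\varepsilon>0$. Algorithm 2.1 halts after $M\le4(\kappa r_0/\varepsilon)^{2n}$ iterations. If $\mathcal B_0$ tracks a global minimiser $x^*$ of (1.1), then*

$$U_M-L_M\le\varepsilon\qquad\text{and}\qquad 0\le U_M-f^*\le\varepsilon. \tag{3.2}$$

*In particular, (3.2) holds under the rule (2.1) if $n\le2$ or if (2.2) holds. It also holds under any rule that covers each ball by at most $3^n$ sub-balls of at most half its radius.*

**Proof:** Let $\Phi_k=\sum_{\mathcal B\in\mathcal L_k}r(\mathcal B)^{2n}$. If iteration $k$ splits a ball $\mathcal B$ of radius $r$, then

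$$\varepsilon<U_k-L_k\le\beta(\mathcal B)-\alpha(\mathcal B)\le\kappa r.$$

The sub-balls contribute at most $3^n(r/2)^{2n}\le\frac34r^{2n}$ to the sum, and deletions only reduce it. Thus

$$\Phi_k-\Phi_{k+1}\ge\tfrac14r^{2n}>\tfrac14(\varepsilon/\kappa)^{2n}.$$

As $\Phi_0=r_0^{2n}$ and $\Phi_k\ge0$, the bound on $M$ follows.

Each $U_k$ is a value of $f$ on $\mathcal D$. A ball $\mathcal B$ containing $x^*$ therefore meets $\mathcal D$ and satisfies

$$\alpha(\mathcal B)\le m_{\mathcal B}(x^*)\le f^*\le U_k,$$

so it is neither deleted in (a) nor omitted in (c). Hence every list contains a ball that tracks $x^*$: such a ball either stays, or is split and leaves a sub-ball that tracks $x^*$. The list is thus never empty and $L_k\le f^*\le U_k$ throughout. The stopping test now gives (3.2).

The particular cases follow from §2.1, since we have used only the number and radii of the sub-balls. □

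The exponent $2n$ is chosen for convenience. Any $p>n\log_23$ works, with the factor $4$ replaced by $(1-3^n2^{-p})^{-1}$. The depth count attains $n\log_23$ itself, so what we gain is brevity and not a sharper bound.

## 4 Necessity of the Hypothesis

In this section the splitting rule is (2.1). We first show that points can be lost.

**Lemma 4.1.** *If $n\ge3$, the sub-balls of the unit ball do not cover it.*

**Proof:** Put $h=1/\sqrt n$ and

$$p=\frac h2\left(\sqrt{3n+1},\,1,\dots,1\right),$$

so that $\|p\|=1$. Every coordinate of $p$ is at distance at least $h/2$ from $\{-h,0,h\}$. For the first coordinate the inequality is strict, as $3n+1>9$. Thus $p$ is further than $\sqrt n\,h/2=1/2$ from each centre (2.1). □

A lost point can conceal the minimum.

**Theorem 4.2.** *Fix $\mathcal D$, $\mathcal B_0$ and $\varepsilon>0$. Then (3.2) holds for all admissible data if and only if $\mathcal B_0$ tracks every point of $\mathcal D$.*

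**Proof:** Sufficiency is Theorem 3.2. Suppose that $p\in\mathcal D$ is not tracked. Consider the finite sequences of successive sub-balls that start at $\mathcal B_0$ and consist of balls containing $p$. They form a finitely branching tree with no infinite branch, which is finite by König's lemma. Let $\mathcal T$ be the set of balls occurring in these sequences. Let $\mathcal E$ be the set of those sub-balls of members of $\mathcal T$ that do not contain $p$. Both sets are finite, and every sub-ball of a member of $\mathcal T$ belongs to $\mathcal T\cup\mathcal E$.

The centre $x_0$ is tracked by concentric balls, so $p\ne x_0$. On the segment from $p$ to $x_0$, close to $p$, we may therefore choose $q\in\mathcal D$ outside the closed set

$$Z=\bigcup_{\mathcal B\in\mathcal E}\mathcal B\ \cup\ \{x_{\mathcal B}^+:\mathcal B\in\mathcal T\}.$$

Let $f$ be a $C^\infty$ function with compact support disjoint from $Z$ and with minimum value $f(q)=-2\varepsilon$. Take $L_H(\mathcal B)=6\varepsilon/r_0^3$ for $\mathcal B\in\mathcal E$, which is valid since $f$ vanishes near these balls. For all other balls take a global Hessian Lipschitz constant. These data are admissible.

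Every ball of $\mathcal T\cup\mathcal E$ that meets $\mathcal D$ has $\alpha(\mathcal B)\le\beta(\mathcal B)=0$, and those in $\mathcal E$ have $\alpha(\mathcal B)\ge-\varepsilon$. We claim that every list lies in $\mathcal T\cup\mathcal E$ and contains a ball centred at $x_0$. This is true of $\mathcal L_0$. If it is true of $\mathcal L_k$, then $U_k=0$ and step (a) deletes nothing. A selected ball has $\alpha(\mathcal B)<-\varepsilon$, so it belongs to $\mathcal T$, and the claim passes to $\mathcal L_{k+1}$.

The algorithm halts by Theorem 3.2, and it returns $0$ although $f^*=-2\varepsilon$. □

Taking $\mathcal D=\mathcal B_0$ to be the unit ball, Lemma 4.1 and Theorem 4.2 show that the unqualified theorem of FGF fails in every dimension $n\ge3$.

For $n\ge5$ it fails even for $f(x)=-x_1^2$ on the unit ball, whatever Lipschitz constants are used. Indeed, by (2.1), the points of a listed ball of radius $2^{-j}$ with $j\ge1$ satisfy

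$$|x_1|\le\frac2{\sqrt n}(1-2^{-j})+2^{-j}\le c:=\frac12+\frac1{\sqrt n}<1.$$

Since also $U_0=0$, every $U_k$ is at least $-c^2$, whereas $f^*=-1$. Thus (3.2) fails for all $\varepsilon<1-c^2$.

## 5 Conclusions

Convergence of the overlapping branch and bound algorithm follows from one Taylor estimate, one decreasing sum, and the fact that a ball containing a global minimiser is never deleted. For admissible data the algorithm always halts. It returns an $\varepsilon$-accurate value whenever the initial ball tracks a global minimiser, as it does under the covering property assumed by FGF. Their printed splitting rule lacks that property for $n\ge3$, but choosing the initial radius to satisfy (2.2) restores the guarantee with no other change to the algorithm.

## References

V. Balakrishnan, S. Boyd, and S. Balemi. Branch and Bound Algorithm for Computing the Minimum Stability Degree of Parameter-Dependent Linear Systems. *International Journal of Robust and Nonlinear Control*, 1(4):295–317, 1991.

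C. Cartis, J. M. Fowkes, and N. I. M. Gould. Branching and Bounding Improvements for Global Optimization Algorithms with Lipschitz Continuity Properties. *Journal of Global Optimization*, 61(3):429–457, 2015.

N. Dershowitz and Z. Manna. Proving Termination with Multiset Orderings. *Communications of the ACM*, 22(8):465–476, 1979.

N. Dym. Quasi Branch and Bound for Smooth Global Optimization. arXiv:2005.13728, 2020.

N. Dym and S. Z. Kovalsky. Linearly Converging Quasi Branch and Bound Algorithms for Global Rigid Registration. arXiv:1904.02204, 2019.

J. M. Fowkes, N. I. M. Gould, and C. L. Farmer. A Branch and Bound Algorithm for the Global Optimization of Hessian Lipschitz Continuous Functions. Technical Report RAL-TR-2011-020, Rutherford Appleton Laboratory, 2011.

R. Horst. A General Class of Branch-and-Bound Methods in Global Optimization with Some New Approaches for Concave Minimization. *Journal of Optimization Theory and Applications*, 51(2):271–291, 1986.

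K. Kumar and I. Bajaj. A Cubic Underestimator for Deterministic Global Optimization. arXiv:2610.33836, 2026.

Yu. Nesterov and B. T. Polyak. Cubic Regularization of Newton Method and its Global Performance. *Mathematical Programming*, 108(1):177–205, 2006.

A. Schöbel and D. Scholz. The Theoretical and Empirical Rate of Convergence for Geometric Branch-and-Bound Methods. *Journal of Global Optimization*, 48(3):473–495, 2010.
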